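# Nested Decomposition with Risk Guarantees for Multi-Stage Chance-Constrained Programs with Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear chance-constrained programs on an explicit scenario tree with $T$ stages, state dimension $n$ and at most $m$ children per node. Every node operates in a normal mode or in a recovery mode. Costs are nonnegative, and recovery never costs more than normal operation. Although the value functions are nonconvex, we show that nested Benders decomposition can be carried out with linear cuts in the state variables alone. For a feasible problem with joint risk level $\epsilon$, the algorithm returns a plan that costs no more than the optimum and has risk at most $(7(n+1)\lceil\log_2 m\rceil)^{T-1}\epsilon$. It is deterministic, and it runs in polynomial time for fixed $T$. If instead at most $p$ children of each node may use recovery, it returns a plan that costs no more than the optimum and uses at most $2(p+1)(n+1)$ recoveries per node, whatever the horizon. For fixed $T$, both factors are optimal up to logarithms among algorithms that make polynomially many oracle calls to the node constraints.

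**Keywords** multi-stage stochastic programming · chance constraints · nested Benders decomposition · cutting planes · bicriteria approximation

## 1 Introduction

A chance-constrained mathematical program (CCMP) lets its constraints fail on an event of probability at most $\epsilon$. The model goes back to Charnes et al. [6]. With finitely many scenarios it is NP-hard [18], and it is usually solved as a mixed-integer program with an indicator variable for each scenario. Küçükyavuz and Jiang [15] survey this approach.

Decomposition methods have been developed mainly for two stages. Luedtke [17] treats problems without second-stage costs, and Pathy and Rahimian [21] give a recent algorithm based on intersection cuts. Liu, Küçükyavuz and Luedtke [16] include second-stage costs, and introduce a *recovery* problem that prices the scenarios in which normal operation is abandoned. Their optimality cuts transfer the dual solution of an abandoned scenario to the scenario that replaces it. They leave open the design of more efficient algorithms for the general model with recovery. Their work is motivated in part by the multi-stage CCMPs of Zhang et al. [27].

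For ordinary stochastic linear programs, the L-shaped method [25] extends to many stages by passing cuts up the scenario tree [2]. The same step is difficult for CCMPs. The value function of a node is nonconvex, and the optimality cuts of [16] involve the indicators of its children. Hence each node subproblem is itself a hard integer program.

Another line of work gives up exactness. Nemirovski and Shapiro [20] and Jiang and Xie [14] study conservative approximations. Swamy [24] and Xie and Ahmed [26] obtain bicriteria guarantees for covering problems. For static problems with $n$ variables and a deterministic objective, it is classical that the optimal cost can be attained at $O(n)$ times the risk; see Amaldi and Kann [1] and Calafiore and Campi [3]. That argument uses the fact that at most $n+1$ constraints determine the optimum. It does not apply when the scenarios carry costs, because every scenario then influences the optimum.

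This raises the question of whether there are cuts that can be passed up a scenario tree and that are provably strong. We construct such cuts. Suppose that the tree is given explicitly, the node problems are rational linear programs with nonnegative costs, and recovery never costs more than normal operation. We prove the following.

- For a joint chance constraint over $T$ stages, nested decomposition finds a plan that costs no more than the optimum, with the risk multiplied by at most $(7(n+1)\lceil\log_2m\rceil)^{T-1}$ (Theorem 1).
- If at most $p$ recoveries are allowed among the children of each node, it finds a plan that costs no more than the optimum, with at most $2(p+1)(n+1)$ recoveries per node (Theorem 2). This bound does not grow with $T$.
- For fixed $T$, an algorithm that makes polynomially many oracle calls must lose factors $\Omega((n/\log n)^{T-1})$ and $\Omega(n/\log n)$, respectively, already when $m=n$ (Theorem 3).

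Here $n$ is the state dimension and $m$ is the largest number of children of a node. The algorithms are polynomial for fixed $T$, with all dimensions part of the input. They use no binary variables or big-$M$ constants, and all the data may be random. We know of no published guarantee of this kind for the general model with costs, even when $T=2$. The bounds are informative when the risk level is small relative to these factors.

Our cuts mix the Benders cuts of the children, after clipping their differences in a suitable Euclidean norm. This norm is related to the radial isotropic position of Forster [12] and the scatter estimators of Maronna [19]. We compute it by repeatedly stretching a deficient direction, as in [10]; see also [9]. Cohen et al. [8] show that reweighting few rows of a matrix makes all its leverage scores small, which is a similar phenomenon. Radial isotropy has been used to compute centerpoints [5, 7], and when all the cuts to be mixed are feasibility cuts, our Lemma 2 is essentially the centerpoint argument of [5]. The new elements are the weights for optimality cuts, which must be at most one and have small total deficiency, and their use across risk budgets and stages.

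In §2 we define the models. In §3 we derive the cuts and the algorithm. In §4 we prove the lower bound, and §5 concludes.

## 2 Mathematical Models

### 2.1 Multi-Stage Chance-Constrained Programs with Recovery

Consider a scenario tree with root $o$ and $T\ge2$ stages. A node $v$ has unconditional probability $\pi_v>0$, a set $K(v)$ of at most $m$ children, and a state $x_v\in\mathbb R^n$. We take $n\ge1$ and $m\ge2$.

If the parent of node $k$ has state $x$, then the cost of reaching state $x'$ by normal operation is

$$
f_k(x,x')=\min_y\{q_k^\top y:\ A_kx+B_kx'+W_ky\ge h_k,\ y\ge0\},\tag{1}
$$

with value $+\infty$ if the problem is infeasible. The recovery cost $\bar f_k(x,x')$ has the same form, with its own data and dimensions. The root cost $f_o(x')$ has the same form without the argument $x$. We assume the following.

- **A1:** The tree is given explicitly, and all data are rational.
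- **A2:** All objective vectors in (1) are nonnegative.
- **A3:** $\bar f_k\le f_k$ for every $k\ne o$.

Assumption **(A3)** is assumption (B2) of [16]. It holds whenever recovery is a relaxation of normal operation. We do not assume bounded states, common recession cones or relatively complete recourse.

A *plan* $(x,D)$ consists of a state for each node and a set $D$ of non-root nodes that operate in recovery mode. Writing $a(k)$ for the parent of $k$, its cost is

$$
F(x,D)=f_o(x_o)+\sum_{k\notin D\cup\{o\}}\pi_kf_k(x_{a(k)},x_k)+\sum_{k\in D}\pi_k\bar f_k(x_{a(k)},x_k).
$$

Its *risk* $R(D)$ is the probability that the path from the root to a leaf meets $D$. The problem with a *joint* chance constraint is

$$
\mathrm{OPT}(\epsilon)=\min\{F(x,D):\ R(D)\le\epsilon\}.\tag{2}
$$

Given integers $p_v\ge0$, the problem with *conditional* chance constraints is

$$
\mathrm{OPT}^c(p)=\min\{F(x,D):\ |D\cap K(v)|\le p_v\ \text{ for all }v\}.\tag{3}
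$$

When siblings are equally likely, (3) limits the probability of a recovery in the next stage, given the history. We call a problem infeasible if its value is $+\infty$.

### 2.2 Special cases

For $T=2$, problem (3) contains the two-stage CCMP with recovery of [16]. To see this, add the first-stage constraints to every subproblem, and shift the first-stage cost, which is bounded below there, by a constant. Taking zero recovery costs gives the model of [16] without recovery.

Multi-stage joint chance constraints on linear inequalities, of the type studied in [27], arise when the normal problem is the recovery problem with those inequalities added.

## 3 Decomposition algorithm for multi-stage CCMP with recovery

An affine minorant of a nonconvex function need not touch it at a given point. We therefore ask for cuts that are valid for one problem and that reach the value of a second, more permissive, problem.

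**Definition 1** Let $G,G':\mathbb R^n\to[0,+\infty]$ be the value functions of two minimization problems. A *cut oracle for $(G,G')$* takes a rational point $\hat x$ and returns a rational affine function $\ell$, labeled as one of the following.

- An *optimality cut* satisfies $\ell\le G$ everywhere. It comes with a *witness*, that is, a solution of the problem defining $G'(\hat x)$ with cost at most $\ell(\hat x)$.
- A *feasibility cut* satisfies $\ell(\hat x)>0$, and $\ell(x)\le0$ whenever $G(x)<+\infty$.

The encoding length of $\ell$ must be bounded independently of $\hat x$.

In particular, an oracle can return only finitely many different cuts. We will build oracles for a node from oracles for its children. Let $\varphi$ bound the encoding length of the incoming cuts. We call such a construction *polynomial* if both of the following hold:

- its work and its number of oracle calls are polynomial in $\varphi$ and in the encoding lengths of the input and of $\hat x$;
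- its own cuts have encoding length polynomial in $\varphi$ and the input length.

### 3.1 Weights that tolerate the loss of scenarios

The results of this subsection concern a family of vectors $v_k$, $k\in K$, with a distinguished subset $I\subseteq K$. Later, $I$ will index feasibility cuts, and the other vectors will be differences of optimality cuts. Fix an integer $p\ge0$ and let $\kappa=2p+1$.

**Lemma 1** *Let $v_k\in\mathbb Z^N\setminus\{0\}$ for $k\in K$. Suppose that $K$ contains $\kappa$ disjoint bases of $\mathbb R^N$ whose union contains $I$. In polynomial time one can compute a rational matrix $H\succ0$ and rational weights $w_k>0$, with $w_k\le1$ for $k\notin I$, such that*

$$
w_k^2\,v_k^\top Hv_k\le1\quad(k\in K),\tag{4}
$$

$$
\sum_{k\in K}z_kw_k^2\,v_kv_k^\top\succeq2pH^{-1},\tag{5}
$$

$$
\sum_{k\in K}z_k\le(\kappa+1)N,\tag{6}
$$

*where $z_k=1$ for $k\in I$ and $z_k=1-w_k$ for $k\notin I$.*

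*Proof* Let $M=|K|\ge\kappa N$ and $\delta=1/(6M)$. Given $H\succ0$, let $r_k=(v_k^\top Hv_k)^{1/2}$, and compute rationals $\tilde r_k\in[r_k,(1+\delta)r_k]$. Set

$$
w_k=1/\tilde r_k\quad(k\in I),\qquad w_k=\min\{1,1/\tilde r_k\}\quad(k\notin I).
$$

Then (4) holds. Starting from the identity matrix, we modify $H$ until (5) and (6) hold as well.

We measure progress with a potential. For $k\in I$, let $\phi_k(s)=s$. For $k\notin I$, let $\phi_k(s)=s+e^{-s}-1$ if $s\ge0$, and $\phi_k(s)=0$ otherwise. Define

$$
\Psi(H)=\sum_{k\in K}\phi_k(\ln r_k)-\frac\kappa2\ln\det H.
$$

Each $\phi_k'$ is nondecreasing and 1-Lipschitz, with values in $[0,1]$. Let $\zeta_k=\phi_k'(\ln r_k)$. Since $z_k=\phi'_k(\ln\tilde r_k)$, we have

$$
\zeta_k\le z_k\le\zeta_k+\delta,\qquad
\phi_k(\ln r_k+s)\le\phi_k(\ln r_k)+\zeta_ks+s^2/2\quad(s\in\mathbb R).\tag{7}
$$

The potential is bounded below. For a basis $B$, Hadamard's inequality and integrality give $\sum_{k\in B}\ln r_k\ge\frac12\ln\det H$. Use $\phi_k(s)\ge s-1$ on the $\kappa$ bases. The remaining indices are not in $I$, so $\phi_k\ge0$ for them. Hence $\Psi(H)\ge-M$. At the identity, $\Psi\le\sum_k\ln\|v_k\|_2$.

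Suppose that (5) fails. Symmetric Gaussian elimination gives a rational $u$ with
$\sum_kz_kw_k^2(v_k^\top u)^2<2p\,u^\top H^{-1}u$. Replace $H$ by

$$
H+\delta\,\frac{uu^\top}{u^\top H^{-1}u}.
$$

This matrix lies between $H$ and $(1+\delta)H$, and the determinant is multiplied by $1+\delta$. Each $r_k^2$ is multiplied by $1+\delta\tau_k$, where

$$
\tau_k=\frac{(v_k^\top u)^2}{r_k^2\,u^\top H^{-1}u}\in[0,1].
$$

If $\zeta_k>0$, then $1/r_k\le(1+\delta)w_k$. Therefore

$$
\sum_k\zeta_k\tau_k\le2p(1+\delta)^2\le2p+3\delta M=\kappa-\tfrac12.
$$

By (7), the change in $\Psi$ is at most

$$
\frac\delta2\Big(\kappa-\frac12\Big)+\frac{M\delta^2}8-\frac\kappa2\Big(\delta-\frac{\delta^2}2\Big)
\le-\frac\delta4+\frac{3M\delta^2}8=-\frac{3\delta}{16}.
$$

Suppose instead that (6) fails. Then $\sum_k\zeta_k\ge\kappa N+5/6$. Replace $H$ by $H/(1+\delta)$. Each $\ln r_k$ decreases by $\sigma=\frac12\ln(1+\delta)\in[\delta/4,\delta/2]$. By (7), the change in $\Psi$ is at most

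$$
-\frac56\sigma+\frac{M\sigma^2}2\le-\frac{19}{24}\sigma\le-\frac{3\delta}{16}.
$$

After either step, round $H$ to a symmetric dyadic matrix between $e^{-\eta}H$ and $e^\eta H$, where $\eta=\delta/(16M)$. This changes $\Psi$ by at most $(M+\kappa N)\eta/2\le\delta/16$. So every iteration decreases $\Psi$ by at least $\delta/8$, and there are at most $48M(M+\sum_k\ln\|v_k\|_2)$ iterations. After $i$ iterations the eigenvalues of $H$ lie in $[2^{-i},2^i]$. Thus $O(i+\log M)$ bits per entry suffice, and the total work is polynomial. $\square$

Call a pair $(u,D)$, with $u\in\mathbb R^N$ and $D\subseteq K$, *admissible* if $|D|\le p$ and $v_k^\top u\le0$ for all $k\in I\setminus D$. The next lemma gives one weight vector that works for all admissible pairs.

**Lemma 2** *Let $v_k\in\mathbb Q^N$ for $k\in K$, with $v_k\ne0$ for $k\in I$. In polynomial time one can compute a rational vector $w\ge0$ of one of the following two types, together with its type.*

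*(a) The vector $w$ is nonzero and supported on $I$, and $\sum_kw_kv_k^\top u\le0$ for every admissible $(u,D)$.*

*(b) We have $w_k\le1$ for $k\notin I$,*

$$
|I|+\sum_{k\notin I}(1-w_k)\le2(p+1)N,\tag{8}
$$

*and every admissible $(u,D)$ satisfies*

$$
\sum_{k\in K}w_kv_k^\top u\le\sum_{k\notin I\cup D}\max\{v_k^\top u,\ w_k^2v_k^\top u\}.\tag{9}
$$

*Proof* We first show that the weights of Lemma 1 satisfy (9). By homogeneity, assume that $u^\top H^{-1}u=1$. Let $t_k=v_k^\top u$, so that $|w_kt_k|\le1$ by (4). Let $d_k$ be the contribution of $k$ to the right-hand side of (9) minus its contribution to the left-hand side.

- If $k\notin I\cup D$, then $d_k=(1-w_k)t_k$ for $t_k\ge0$, and $d_k=w_k(1-w_k)|t_k|$ for $t_k<0$. In both cases $d_k\ge z_k|w_kt_k|\ge z_kw_k^2t_k^2$.
- If $k\in I\setminus D$, then $d_k=|w_kt_k|\ge z_kw_k^2t_k^2$.
- If $k\in D$, then $d_k\ge-1\ge z_kw_k^2t_k^2-2$.

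By (5), $\sum_kd_k\ge2p-2|D|\ge0$, which proves (9).

This argument applies to any subfamily of nonzero vectors that satisfies the basis hypothesis of Lemma 1 within its own span. It suffices to clear a common denominator and to project onto a minimal set of coordinates on which the projection of the span is injective. The bound (6) then holds with the rank of the subfamily in place of $N$.

We now treat the general case. Give weight one to the zero vectors and delete them. We use the matroid partition theorem and algorithm ([11]; see also [22, Chapter 42]). The subsets of a ground set $E$ that split into $\kappa$ linearly independent sets form a matroid of rank

$$
\min_{S\subseteq E}\{|E\setminus S|+\kappa\operatorname{rk}S\}.
$$

In polynomial time one can extend any such subset to a maximum one $B$, and find a minimizer $S$. The equality $|B|=|E\setminus S|+\kappa\operatorname{rk}S$ forces $B\cap S$ to consist of $\kappa$ disjoint bases of the span of $S$.

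First take $E=I$. If $B\ne I$, then $S\ne\emptyset$, and so $B\cap S\neq\emptyset$. Apply Lemma 1 to $B\cap S$, and give weight zero to all other indices of the original family. The right-hand side of (9) for this subfamily is an empty sum, so we obtain (a).

Otherwise, take $E=K$ and extend $I$ to a maximum set $B$. The bases in $B\cap S$ cover $I\cap S$, so Lemma 1 applies to $S$ when $S\neq\emptyset$. Give weight zero to the indices outside $S$. They contribute zero to the left-hand side of (9) and a nonnegative amount to its right-hand side. Finally, the left-hand side of (8) is at most

$$
|K\setminus S|+(\kappa+1)\operatorname{rk}S=|B|+\operatorname{rk}S\le(\kappa+1)N.
$$

Thus (b) holds. $\square$

From now on $N=n+1$. We identify an affine function on $\mathbb R^n$ with its coefficient vector, so that evaluating it at $x$ means taking the inner product with $u=(1,x)$.

### 3.2 Optimality cuts for conditional chance constraints

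Let $K$ be the set of children of a node. Suppose that we have cut oracles for pairs $(V_k,V_k')$ and $(\bar V_k,\bar V_k')$, $k\in K$, where $\bar V_k\le V_k$. Define

$$
\Theta(x)=\min_{|D|\le p}\Big\{\sum_{k\notin D}V_k(x)+\sum_{k\in D}\bar V_k(x)\Big\}.\tag{10}
$$

Define $\Theta'$ in the same way from the primed functions, with $P=2(p+1)N$ in place of $p$.

**Proposition 1** *There is a polynomial construction of a cut oracle for $(\Theta,\Theta')$ that calls each given oracle once.*

*Proof* Let $\ell_k$ and $\bar\ell_k$ be the cuts returned at $\hat x$. If some $\bar\ell_k$ is a feasibility cut, return it. It is valid because $\Theta(x)<+\infty$ implies $\bar V_k(x)<+\infty$.

Otherwise, let $I$ be the set of $k$ for which $\ell_k$ is a feasibility cut. Apply Lemma 2 with $v_k=\ell_k$ for $k\in I$, and $v_k=\ell_k-\bar\ell_k$ for $k\notin I$. If $\Theta(x)<+\infty$ and $D$ attains (10), then $((1,x),D)$ is admissible. Hence in case (a) we can return the feasibility cut $\sum_kw_kv_k$. In case (b) we return

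$$
L=\sum_{k\notin I}\big(w_k\ell_k+(1-w_k)\bar\ell_k\big)+\sum_{k\in I}\big(\bar\ell_k+w_k\ell_k\big).\tag{11}
$$

For $x$ and $D$ as above, (9) gives

$$
L(x)\le\sum_{k\notin I\cup D}\max\{\ell_k(x),\bar\ell_k(x)\}+\sum_{k\in I\cup D}\bar\ell_k(x)\le\Theta(x).
$$

It remains to find a witness. By (8), the vector $(1-w_k)_{k\notin I}$ lies in the integral polytope $\{z\in[0,1]^{K\setminus I}:\sum_kz_k\le P-|I|\}$. Also, $\ell_k(\hat x)>0$ for $k\in I$. So by sorting we find $\hat D\supseteq I$ with $|\hat D|\le P$ and

$$
\sum_{k\notin\hat D}\ell_k(\hat x)+\sum_{k\in\hat D}\bar\ell_k(\hat x)\le L(\hat x).
$$

The witnesses of these cuts together form a witness for $L$. The returned cut is computed in polynomial time from the incoming cuts alone, which bounds its encoding length. $\square$

*Remark 1* No cut oracle exists in general if $P<(n+1)p$. Take a simplex in $\mathbb R^n$ with barycentric coordinates $\lambda_0,\dots,\lambda_n$. For each $i$, create $p$ scenarios that require $\lambda_i(x)\le0$ and have free recovery. Every vertex needs only $p$ recoveries, so no feasibility cut removes the barycenter. A witness at the barycenter needs $(n+1)p$ recoveries.

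### 3.3 Optimality cuts for a joint chance constraint

Under a joint constraint, a node divides its risk budget among its children. A cut must be valid for every division, whether the budget goes to one child or is spread over all of them.

Let $V_k(x,e)$, $k\in K$, be value functions that are nonincreasing in a budget $e\ge0$, where $|K|\le m$. Let

$$
\Theta(x,e)=\min\Big\{\sum_{k\in K}V_k(x,e_k):\ \sum_{k\in K}e_k\le e,\ e_k\ge0\Big\}.\tag{12}
$$

In our application the minimum is attained, since there are finitely many recovery sets. Put

$$
J=\lceil\log_2m\rceil,\qquad\Gamma=7NJ,\qquad b_j=2^{-j}e\quad(j=0,\dots,J).
$$

**Proposition 2** *Let $C\ge1$. Given cut oracles for $(V_k(\cdot,b_j),V_k(\cdot,Cb_j))$ for all $k$ and $j$, there is a polynomial construction of a cut oracle for $(\Theta(\cdot,e),\Theta(\cdot,\Gamma Ce))$ that calls each given oracle once.*

*Proof* Let $\ell_{kj}$ be the cuts returned at $\hat x$. If some $\ell_{k0}$ is a feasibility cut, return it. It is valid because $e_k\le b_0$ in (12).

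Otherwise, set $\alpha_{k1}=1$ for all $k$, and process $j=1,\dots,J$ in order. Let $K_j=\{k:\alpha_{kj}>0\}$, and let $I_j$ be the set of $k\in K_j$ for which $\ell_{kj}$ is a feasibility cut. Apply Lemma 2 to $K_j$ and $I_j$, with $p=2^j-1$ and the vectors

$$
v_{kj}=\begin{cases}\ell_{kj},&k\in I_j,\\ \alpha_{kj}(\ell_{kj}-\ell_{k,j-1}),&k\in K_j\setminus I_j.\end{cases}
$$

Let $w_{kj}$ be the resulting weights. In case (a), stop and return $\sum_kw_{kj}v_{kj}$ as a feasibility cut. In case (b), set

$$
z_{kj}=\begin{cases}1-w_{kj},&k\in K_j\setminus I_j,\\1,&k\in I_j,\\0,&k\notin K_j,\end{cases}
\qquad\quad\alpha_{k,j+1}=(1-z_{kj})^2\alpha_{kj}.
$$

For each $k$, the levels $j$ with $k\in K_j\setminus I_j$ form an initial segment of $\{1,\dots,J\}$. In particular, $\ell_{k,j-1}$ is an optimality cut whenever $k\in K_j$. If every level ends in case (b), return

$$
L=\sum_{k\in K}\ell_{k0}+\sum_{j=1}^J\sum_{k\in K_j}w_{kj}v_{kj}.\tag{13}
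$$

*Validity.* Suppose that $\Theta(x,e)<+\infty$, and let $(e_k)$ attain (12). The set $D_j=\{k\in K_j:e_k>b_j\}$ has at most $2^j-1$ elements. For $k\in I_j\setminus D_j$ we have $V_k(x,b_j)<+\infty$, and so $\ell_{kj}(x)\le0$. Thus $((1,x),D_j)$ is admissible at level $j$. This proves validity in case (a).

For (13), apply (9) at every level and collect the terms of each child. We obtain

$$
L(x)\le\sum_{k\in K}\Big[\ell_{k0}(x)+\sum_{j=1}^{j(k)}\beta_{kj}\big(\ell_{kj}(x)-\ell_{k,j-1}(x)\big)\Big],\tag{14}
$$

where $\beta_{kj}\in\{\alpha_{kj},\alpha_{k,j+1}\}$. Here $j(k)$ is the last level with $k\in K_j\setminus I_j$ and $e_k\le b_j$, or zero if there is no such level.

Since $\beta_{kj}\ge\alpha_{k,j+1}\ge\beta_{k,j+1}$, the coefficients $\beta_{kj}\in[0,1]$ are nonincreasing in $j$. So the bracket in (14) is a convex combination of $\ell_{k0}(x),\dots,\ell_{k,j(k)}(x)$. Each of these satisfies $\ell_{kj}(x)\le V_k(x,b_j)\le V_k(x,e_k)$. Hence $L(x)\le\Theta(x,e)$.

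*Witness.* Let $\omega_{kj}=(1-z_{kj})\alpha_{kj}$ for $1\le j\le J$, with $\omega_{k0}=1$ and $\omega_{k,J+1}=0$. This sequence is nonincreasing in $j$. Therefore $\mu_{kj}=\omega_{kj}-\omega_{k,j+1}$, $j=0,\dots,J$, is a probability vector. It is supported on levels at which $\ell_{kj}$ is an optimality cut. Dropping the feasibility cuts from (13), which are positive at $\hat x$, gives

$$
\sum_{k,j}\mu_{kj}\ell_{kj}(\hat x)\le L(\hat x).\tag{15}
$$

By (8), $\sum_kz_{kj}\le2^{j+1}N$. The product formula for $\omega_{kj}$ gives $1-\omega_{kj}\le z_{kj}+2\sum_{i<j}z_{ki}$. Consequently $\sum_k(1-\omega_{kj})\le6\cdot2^jN$, and

$$
\sum_{k,j}\mu_{kj}b_j=|K|\,b_J+\sum_{j=1}^Jb_j\sum_k(1-\omega_{kj})\le(6NJ+1)e.\tag{16}
$$

Now minimize the left-hand side of (15) over all families of probability vectors that are supported on optimality cuts and satisfy the budget bound in (16). A basic optimal solution has at most $|K|+1$ positive entries. So at most one child is split, and it is split between two levels. Assign that child to whichever of the two has the smaller cut value at $\hat x$. This adds at most $e$ to the budget. We obtain one level $j_k$ for each child, with

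$$
\sum_k\ell_{k,j_k}(\hat x)\le L(\hat x),\qquad\sum_kb_{j_k}\le(6NJ+2)e\le\Gamma e.
$$

The witnesses of these cuts use a total budget of at most $\Gamma Ce$, and together they form a witness for $L$.

*Encoding length.* The weights at one level enter the input of the next, so we must check that their size does not compound. In Lemma 1, take each $\tilde r_k$ to be a power of two times an integer with $O(\log m)$ bits. Its exponent is $O(i+\log m+\log\|v_k\|_2)$ after $i$ iterations. Thus the weights have size at most a polynomial factor times the input size, but this bound alone would be superpolynomial after $J$ levels.

To avoid this, we compute the weights at each level from truncated coefficients. After defining $\alpha_{k,j+1}$, replace it by zero if it is less than $1/4$. Then $\alpha_{k,j+1}$ is either zero, or a product of squares of at most $J$ weights in $[1/2,1]$, each of size $O(\log m)$. So every input to Lemma 2 has size polynomial in $\varphi$, $N$ and $\log m$.

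The preceding arguments remain correct with this truncation. In (14), $\beta_{kj}$ is $\alpha_{kj}$ or $w_{kj}^2\alpha_{kj}$, so it still lies in $[\alpha_{k,j+1},\alpha_{kj}]$. The same is true of $\omega_{kj}$. If child $k$ is truncated before level $j$, then $\prod_{i<j}(1-z_{ki})<1/2$. Hence $2\sum_{i<j}z_{ki}>1$, and the bound on $1-\omega_{kj}$ used in (16) still holds. The returned cut is therefore computed in polynomial time from the incoming cuts alone. $\square$

### 3.4 Decomposition algorithm for multi-stage CCMPs

It remains to pass cuts from the state of a node to the state of its parent. Let $g$ be a function of the form (1), with nonnegative objective vector $q$. For a pair $(G,G')$, define

$$
V(x)=\inf_{x'}\{g(x,x')+G(x')\},\qquad V'(x)=\inf_{x'}\{g(x,x')+G'(x')\}.
$$

**Proposition 3** *Given a cut oracle for $(G,G')$, there is a polynomial construction of a cut oracle for $(V,V')$.*

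*Proof* For a set $\mathcal L$ of cuts of the given oracle, consider the master linear program

$$
\begin{aligned}
\mathrm{MP}_{\mathcal L}(x)=\min_{x',\,\theta\ge0}\quad&g(x,x')+\theta\\
\text{s.t.}\quad&\ell(x')\le\theta&&\text{for optimality cuts }\ell\in\mathcal L,\\
&\ell(x')\le0&&\text{for feasibility cuts }\ell\in\mathcal L.
\end{aligned}\tag{17}
$$

Validity of the cuts gives $\mathrm{MP}_{\mathcal L}\le V$. It suffices to find $\mathcal L$ such that either $\mathrm{MP}_{\mathcal L}(\hat x)=+\infty$, or some query $x'$ has returned an optimality cut $\ell$ with

$$
g(\hat x,x')+\ell(x')\le\mathrm{MP}_{\mathcal L}(\hat x)<+\infty.\tag{18}
$$

Indeed, the dual of (17) is feasible, because the costs are nonnegative, and its feasible region does not depend on $x$. In the first case, a normalized extreme dual ray gives a feasibility cut for $V$. In the second case, an optimal dual vertex gives an optimality cut with value $\mathrm{MP}_{\mathcal L}(\hat x)$ at $\hat x$. Its witness consists of $x'$ and the witness of $\ell$. The support of a dual vertex or extreme ray exceeds the number of primal variables by at most one. By Cramer's rule, these cuts have polynomial encoding length, independently of $\hat x$ and $|\mathcal L|$.

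The ordinary L-shaped method finds such a set $\mathcal L$ in finitely many steps. Solve (17) and query the optimal $x'$. Add the returned cut if it is violated. If it is not violated, then (18) holds.

For a polynomial bound we use the round-or-cut technique [4], together with the following result [13, Theorem 6.4.1]. Given a strong separation oracle for a rational polyhedron, and a bound on the encoding length of each inequality in some description of it, one can find a point of the polyhedron or show that it is empty in deterministic oracle-polynomial time.

To *test* a rational number $\tau$, apply this algorithm to the polyhedron in $(x',y,\theta)$ defined by the explicit constraints of (17) at $\hat x$, the inequality $q^\top y+\theta\le\tau$, and all cuts that the oracle can return. To separate a point, first check the explicit inequalities and then query $x'$. If the returned cut is satisfied, stop and declare *success*. In that case $g(\hat x,x')+\ell(x')\le\tau$. If the algorithm finds a point of the polyhedron, a query at that point also succeeds.

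Otherwise, the algorithm declares the polyhedron empty, and the test *fails*. The same run is valid for the polyhedron defined by the explicit inequalities and the cuts actually returned. So that polyhedron is also empty. Thus $\mathrm{MP}_{\mathcal L}(\hat x)>\tau$, where $\mathcal L$ always denotes all the cuts collected so far.

Compute $\Delta$, of polynomial encoding length, that bounds the numerator and denominator of every possible finite value of (17) at $\hat x$. If the test of $\Delta$ fails, then $\mathrm{MP}_{\mathcal L}(\hat x)=+\infty$. Otherwise, bisect $[-1,\Delta]$ to obtain a failed value $\tau^-$ and a successful value $\tau^+$ with $\tau^+-\tau^-<\Delta^{-2}$.

Let $\rho=\mathrm{MP}_{\mathcal L}(\hat x)>\tau^-$. If $\rho\ge\tau^+$, we are done. If not, test $\rho$. Success completes the search. Failure raises the master value to at least $\rho+\Delta^{-2}>\tau^+$, which also completes it. $\square$

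Algorithm 1 combines these constructions for the joint model.

---

**Algorithm 1:** Procedure $\mathrm{Cut}(v,\hat x,e)$

1. If $v$ is a leaf, return the optimality cut $0$.
2. For each $k\in K(v)$ and $j=0,\dots,J$:
   - let $g=\pi_kf_k$ if $2^{-j}e<\pi_k$, and $g=\pi_k\bar f_k$ otherwise;
   - compute $\ell_{kj}$ at $\hat x$ by Proposition 3, using $g$ and the oracle $\mathrm{Cut}(k,\cdot,2^{-j}e)$.
3. Combine the cuts $\ell_{kj}$ by Proposition 2, and return the result.

---

**Theorem 1** *Assume **(A1)**–**(A3)**. There is a deterministic algorithm that either proves that (2) is infeasible, or returns a plan of finite cost with*

$$
F(x,D)\le\mathrm{OPT}(\epsilon),\qquad R(D)\le\big(7(n+1)\lceil\log_2m\rceil\big)^{T-1}\epsilon.
$$

*It terminates for every $T$, and runs in polynomial time for every fixed $T$.*

*Proof* Let $\Theta_v(x,e)$ be the least cost of the strict descendants of $v$, given $x_v=x$, when their recovery set has unconditional risk at most $e$. Let $V_k(x,e)$ be the corresponding least cost of $k$ and its descendants, given that the parent of $k$ has state $x$. At a leaf, $\Theta_v=0$. The subtrees of different children correspond to disjoint events, so $\Theta_v$ satisfies (12).

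If $e<\pi_k$, then node $k$ must operate normally. If $e\ge\pi_k$, then the budget does not restrict the subtree, and recovery at $k$ is optimal by **(A3)**. Thus

$$
V_k(x,e)=\min_{x'}\{g(x,x')+\Theta_k(x',e)\},
$$

with $g=\pi_kf_k$ in the first case and $g=\pi_k\bar f_k$ in the second.

We claim that, for a node $v$ of height at most $i$, the procedure $\mathrm{Cut}(v,\cdot,e)$ is a cut oracle for $(\Theta_v(\cdot,e),\Theta_v(\cdot,\Gamma^ie))$. This is clear at the leaves. Suppose that it holds for the children of $v$, with exponent $i-1$. Then Proposition 3 gives cuts that are valid for $V_k(\cdot,b_j)$. Their witnesses have risk at most $\Gamma^{i-1}b_j$ if $k$ operates normally, and risk $\pi_k\le b_j$ otherwise. Proposition 2, with $C=\Gamma^{i-1}$, proves the claim.

Finally, apply Proposition 3 with $g=f_o$ and the oracle $\mathrm{Cut}(o,\cdot,\epsilon)$. There is no parent state, so the resulting cut is a constant. A feasibility cut proves that (2) is infeasible. An optimality cut is a lower bound on $\mathrm{OPT}(\epsilon)$, and its witness is the required plan. The algorithm nests $2T-1$ polynomial constructions, which gives the running time. $\square$

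**Theorem 2** *Assume **(A1)**–**(A3)**. There is a deterministic algorithm that either proves that (3) is infeasible, or returns a plan of finite cost with*

$$
F(x,D)\le\mathrm{OPT}^c(p),\qquad|D\cap K(v)|\le2(p_v+1)(n+1)\quad\text{for all }v.
$$

*It terminates for every $T$, and runs in polynomial time for every fixed $T$.*

*Proof* Let $\Theta_v$ and $\Theta_v'$ be the least costs of the strict descendants of $v$ under the original and the enlarged limits, respectively. Both vanish at a leaf.

Suppose that we have a cut oracle for $(\Theta_k,\Theta_k')$ for every child $k$ of $v$. Proposition 3, applied with $g=\pi_kf_k$ and with $g=\pi_k\bar f_k$, gives oracles for the normal and recovery pairs $(V_k,V_k')$ and $(\bar V_k,\bar V_k')$. By **(A3)**, $\bar V_k\le V_k$. Proposition 1, with $p=p_v$, then gives an oracle for $(\Theta_v,\Theta_v')$. It enlarges only the limit at $v$. We finish at the root as in Theorem 1. $\square$

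**Corollary 1** *Consider a feasible two-stage CCMP with recovery, as defined in [16], with rational data, $n$ first-stage variables and at most $p$ recoveries. A solution with at most $2(p+1)(n+1)$ recoveries, whose cost is at most the optimal value, can be found in deterministic polynomial time.*

*Remark 2* If the original risk level must be respected, run the algorithm with $\epsilon/\Gamma^{T-1}$. Provided that this tighter problem is feasible, the resulting plan is feasible for (2), and its cost lies between $\mathrm{OPT}(\epsilon)$ and $\mathrm{OPT}(\epsilon/\Gamma^{T-1})$.

*Remark 3* No dual solution is needed at the root. If some components of $x_o$ must be integer, we can use the L-shaped loop of Proposition 3 with a mixed-integer root master. It terminates finitely, with the same guarantees on cost and risk.

## 4 Limits of black-box decomposition

In this section we show that the exponent $T-1$ in Theorem 1 cannot be lowered when the node constraints are accessed as black boxes. We hide a random set in the instance, a standard device in oracle lower bounds (see, for example, [23]), and let its effect multiply along the tree.

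Let $n\ge8$, $1\le s\le n/2$ and $t=\lfloor n/8\rfloor$. Write $U_j=\{x\in[0,1]^n:\sum_ix_i=j\}$. For $S\subseteq\{1,\dots,n\}$ with $|S|=2s$, define

$$
Q_0=U_s+\frac st\,U_t,\qquad Q_S=\operatorname{conv}\big(Q_0\cup\{\mathbf 1_S\}\big).
$$

Given $Q=Q_S$, we build an instance on the complete $n$-ary tree with $T$ stages and equally likely children. Let $i(k)$ be the position of $k$ among its siblings. All costs are zero, and the constraints are as follows.

- The root must choose $x_o\in Q$.
- Any other non-leaf node $k$, whose parent has state $x$, requires $x_{i(k)}\ge0$ and $x_k\in x_{i(k)}Q$, in both modes.
- A leaf $k$, whose parent has state $x$, requires $x_{i(k)}\le0$ in normal mode. Its recovery mode has no constraints.

Each node problem has a linear formulation with $O(n)$ variables and constraints, and **(A1)**–**(A3)** hold. Choose the state $\mathbf 1_S$ along the paths that use only positions in $S$, and the state $0$ elsewhere. This plan has risk

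$$
\epsilon=(2s/n)^{T-1},
$$

and it needs at most $2s$ recoveries among the children of any node.

The algorithm knows everything except $S$, and accesses $Q$ through an oracle. A call either maximizes a linear function over $Q$, or tests whether a point belongs to $Q$ and returns a separating inequality if it does not. This models algorithms that see only solutions and cuts from the subproblems, since a linear program over $Q$ with additional explicit constraints can be solved with polynomially many calls [13].

**Theorem 3** *For every randomized algorithm that makes fewer than $2^s$ calls, there are a set $S$ and a correct oracle for $Q_S$ such that the following holds with probability at least $7/8$. Either the algorithm does not return a plan of finite cost, or its plan satisfies*

$$
R(D)\ge\Big(\frac{\lfloor n/8\rfloor}{2s}\Big)^{T-1}\epsilon
\qquad\text{and}\qquad\max_v|D\cap K(v)|\ge\lfloor n/8\rfloor.
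$$

*Proof* First consider the instance with $Q=Q_0$. Every point of $Q_0$ is nonnegative and has at least $t$ positive coordinates. By induction on the stages, every plan of finite cost has at least $t^{T-1}$ leaves that read a positive coordinate, and at least $t$ of them have a common parent. These leaves must use recovery. So both inequalities hold for every such plan.

Now choose $S$ uniformly at random. Fix $c\in\mathbb R^n$, order its coordinates decreasingly, and let $c[j]$ be the sum of the first $j$. Then

$$
\max_{x\in Q_0}c^\top x=c[s]+\frac st\,c[t].
$$

Say that $c$ *detects* $S$ if $c^\top\mathbf 1_S$ exceeds this value. Suppose that at most $s$ elements of $S$ are among the first $t$ coordinates. The first $s$ elements of $S$ contribute at most $c[s]$, and each of the other $s$ contributes at most $c[t]/t$. Then $c$ does not detect $S$. Consequently,

$$
\mathbb P\{c\text{ detects }S\}\le\binom{2s}{s+1}\Big(\frac tn\Big)^{s+1}\le2^{-s-3}.\tag{19}
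$$

Fix an oracle for $Q_0$. Let the oracle for $Q_S$ repeat its answer whenever that answer is correct for $Q_S$. Since $Q_0\subseteq Q_S$, the answers can differ only if the objective vector, or the normal of the returned inequality, detects $S$.

Fix the random bits of the algorithm and run it with the oracle for $Q_0$. This run determines fewer than $2^s$ vectors $c$, independently of $S$. Suppose that the output has a non-leaf node whose state is not in $\lambda Q_0$, where $\lambda$ is the coordinate read by that node, and $\lambda=1$ at the root. Choose one such node. If $\lambda\le0$, the plan is infeasible for every $Q_S$. If $\lambda>0$, add to our list a vector that separates $x_k/\lambda$ from $Q_0$.

By (19), with probability at least $7/8$ no vector on the list detects $S$. In that event the run on $Q_S$ is identical. Moreover, if its output is feasible for $Q_S$, then it is feasible for $Q_0$, and so it satisfies both inequalities. Averaging over the random bits and then fixing $S$ completes the proof. $\square$

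For fixed $T$ these instances have size polynomial in $n$, so any polynomial number of calls is covered by some $s=O(\log n)$. The loss is then $\Omega((n/\log n)^{T-1})$ for the joint model and $\Omega(n/\log n)$ for the conditional model. On the same instances, Theorems 1 and 2 give $O((n\log n)^{T-1})$ and $O(n)$. Since all costs are zero, allowing a larger cost does not avoid the lower bound.

## 5 Conclusion

We have shown that linear multi-stage CCMPs with costs and recovery, under **(A1)**–**(A3)**, admit a nested decomposition with linear cuts in the state variables. The algorithm loses nothing in cost. For a fixed horizon, the loss in risk is of order $n^{T-1}$ for a joint chance constraint and of order $n$ for conditional constraints, up to logarithmic factors. Neither order can be improved in the oracle model of §4.

Several questions remain. There is a logarithmic gap per stage between the bounds, and the lower bound does not apply to algorithms that inspect the constraint matrices. We do not know whether the guarantee of Theorem 2 can be achieved in polynomial time when $T$ is part of the input. Finally, we have not tested the cuts computationally. Since (11) is valid for the original problem, it can also be added to the branch-and-cut algorithm of [16] at any master solution, whether or not the indicators are integral.
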